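# The Prize-Collecting Generalized Steiner Tree Problem via Averaging of Dual Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hajiaghayi and Jain gave a combinatorial polynomial-time algorithm for the prize-collecting generalized Steiner tree problem. On a graph with $n\ge2$ vertices and non-negative rational costs and penalties, it finds a forest and a feasible dual solution whose values are within a factor $3-\frac2n$. We prove this guarantee with a different algorithm and a very short analysis. We run the classical Steiner forest algorithm, which never sees the penalties, on a shrinking set of pairs, and we take a convex combination of the dual solutions it returns. The theorem follows because one of these solutions has value at most the average. We use no Farkas lemma, flows, submodularity or LP solver, and we do not modify the moat-growing procedure. A few more lines show that the same output is within a factor $1/(1-e^{-1/2})<2.542$ of the same dual solution. Hajiaghayi and Jain obtained this factor separately, by LP rounding.

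## 1 Introduction

Suppose a bank must link certain pairs of its offices. It can lay cable along any road, and a cable serves all the pairs routed through it. For any single pair, it can instead pay an outside provider a fixed fee. The bank wants to minimize the sum of the cable costs and the fees.

This is the *prize-collecting generalized Steiner tree (PCGST)* problem, also called prize-collecting Steiner forest. The input is an undirected graph $G=(V,E)$ on $n\ge 2$ vertices, a set $\mathcal P$ of $k$ pairs of distinct vertices, costs $c:E\to\mathbf Q_{\ge0}$ and penalties $\pi:\mathcal P\to\mathbf Q_{\ge0}$. We seek a forest that minimizes the cost of its edges plus the penalties of the pairs it leaves unconnected. If every pair must be connected, we get the Steiner forest problem. For that problem, Agrawal, Klein and Ravi [1] and Goemans and Williamson [6] gave the moat-growing 2-approximation that is now in the textbooks.

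### 1.1 Related work

The main theorem of Hajiaghayi and Jain [9, Theorem 9] is a primal-dual guarantee of $3-\frac2n$ for PCGST. They transform the dual LP by the Farkas lemma, uncross tight families of sets, and find each event of their algorithm by a sequence of maximum flows. The known proofs of a factor three follow two routes.

The first route builds the penalties into the Steiner forest algorithm and redoes its analysis. Besides [9], it includes the algorithm of Sharma, Swamy and Williamson [14] for submodular penalties and the cost-sharing method of Gupta et al. [7]. The simplest proof of this kind that we know is Gutner's local-ratio argument [8]. It reduces costs and penalties within one recursion, gives the factor $3-\frac4n$, and also handles groups of terminals. Chekuri, Ene and Korula [4] give a primal-dual variant without flows, with factor four.

The second route starts by solving the LP relaxation. Threshold rounding, due to Bienstock et al. [3], discards the pairs with a large penalty variable and calls the Steiner forest algorithm on the rest. With Goemans' random threshold it gives the factor $1/(1-e^{-1/2})$ [9, Section 7]. Geunes et al. [5] and Li et al. [12] extend this to general covering problems. Iterative rounding also gives a factor three [10].

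Ahmadi et al. [2] obtain a factor two against the integer optimum, by repeatedly running a refinement of the algorithm of [9]. No solution of the dual LP can certify that factor in general, since Könemann et al. [11] show that the integrality gap is at least $9/4$.

### 1.2 Our results

We give a deterministic, combinatorial, polynomial-time algorithm that finds a forest and a feasible dual solution within a factor $3-\frac2n$ of each other (Theorem 2). The instances, the dual LP and the inequality are those of [9]. The algorithm is different, and Appendix B checks the inequality for their algorithm as well.

The dual LP has edge constraints and penalty constraints. The first route has to respect both kinds while the moats grow, whereas we treat them separately. Every run of the ordinary Steiner forest algorithm satisfies the edge constraints, so every convex combination of runs satisfies them too. The penalty constraints then only determine the coefficients, one number per run.

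Compared with the first route, including [8], no component ever runs out of penalty, no pair is abandoned during a run, and the pruning step needs no new analysis. The argument about penalties uses no property of forests. Compared with threshold rounding, we use the same Steiner forest lemma, but we need neither an algorithm for linear programming nor strong duality to produce the dual solution. That lemma does not involve penalties and is the only earlier result we use. Its short proof is in Appendix A. The price of the simplification is up to $k+1$ runs of the Steiner forest algorithm, and we claim no gain in running time.

The same output also satisfies the bound with the factor $1/(1-e^{-1/2})$ (Theorem 5). Thus one algorithm gives both approximation guarantees of [9].

Several ingredients have precedents. Keeping the best solution over a shrinking set of pairs occurs in the deterministic form of Goemans' rounding and in [2]. Our algorithm can be seen as a dual counterpart of that rounding. Averaging the dual solutions of successive iterations appears, in another setting, in Young [15]. The recurrence in Section 6 is the familiar one from greedy submodular maximization [13]. We have not found the present construction of the dual solution in earlier work.

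## 2 Preliminary Definitions

For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. As in [9], we write $S\odot p$ if $S$ contains exactly one vertex of the pair $p$, and we say that $S$ *separates* $p$. For a forest $F$, put $c(F)=\sum_{e\in F}c_e$ and

$$\operatorname{cost}(F)=c(F)+\sum_{p\text{ not connected by }F}\pi_p .$$

Throughout, $\rho=2-\frac2n$, so $1\le\rho<2$.

## 3 The LP relaxation and the Steiner forest lemma

Let OPT be the value of the usual relaxation, which is a lower bound on the cost of every forest:

$$\mathrm{OPT}=\min\Big\{\sum_e c_ex_e+\sum_p\pi_pz_p\ :\ \sum_{e\in\delta(S)}x_e+z_p\ge1\ \text{ whenever } S\odot p,\quad x,z\ge0\Big\}.$$

Its dual has a variable $y_{S,p}\ge0$ whenever $S\odot p$. For any vector indexed in this way, write

$$y_S=\sum_{p}y_{S,p},\qquad y(p)=\sum_Sy_{S,p},\qquad |y|=\sum_Sy_S=\sum_py(p).$$

The dual maximizes $|y|$ subject to

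$$\sum_{S:\,e\in\delta(S)}y_S\le c_e\qquad\forall e\in E,\tag{1}$$

$$y(p)\le\pi_p\qquad\forall p\in\mathcal P.\tag{2}$$

An edge or pair is *tight* if its constraint holds with equality. By weak duality, $|y|\le\mathrm{OPT}$ for every feasible $y$.

We may assume that each pair lies within one component of $G$. Indeed, if a component $S$ of $G$ separates $p$, we set $p$ aside and put $y_{S,p}=\pi_p$ at the end. This is feasible because $\delta(S)=\emptyset$. It adds $\pi_p$ both to the cost and to $|y|$, so it preserves any guarantee whose factor is at least one.

**Lemma 1 ([1, 6])** *There is a deterministic, combinatorial, polynomial-time procedure* FOREST *which, given $G$, $c$ and $R\subseteq\mathcal P$, returns a forest $F$ connecting all pairs of $R$ and a vector $g\ge0$ such that $g$ satisfies (1), $g(p)=0$ for all $p\notin R$, and $c(F)\le\rho\,|g|$.*

**Proof:** See Appendix A. □

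The penalties are not an input to FOREST, so $g$ may violate (2).

## 4 The Primal-Dual Algorithm

The algorithm has one unit of weight to distribute among its calls to FOREST. Each call receives as much of the remaining weight $w$ as the penalties allow.

**Algorithm AVERAGE**

**Input:** A PCGST instance $(G,c,\mathcal P,\pi)$.

**Output:** A forest $F'$, the set $\mathcal Q$ of pairs it leaves unconnected, and a dual vector $y$.

1. **let** $y^0\leftarrow0$, $R\leftarrow\mathcal P$, $w\leftarrow1$
2. **for** $i=1,2,\dots$, as long as $w>0$
   - **let** $(F_i,g^i)\leftarrow\text{FOREST}(G,c,R)$
   - **let** $\lambda_i$ be the largest $\lambda\in[0,w]$ such that $y^{i-1}+\lambda g^i$ satisfies (2)
   - **let** $y^i\leftarrow y^{i-1}+\lambda_ig^i$ and $w\leftarrow w-\lambda_i$
   - **delete** from $R$ every pair that is tight in $y^i$
3. **return** the forest $F'=F_i$ with the least $\operatorname{cost}(F_i)$, its unconnected pairs $\mathcal Q$, and the last of the vectors $y^i$ as $y$

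Explicitly, $\lambda_i$ is the minimum of $w$ and the ratios $(\pi_p-y^{i-1}(p))/g^i(p)$ over the pairs with $g^i(p)>0$.

## 5 Analysis

We begin with the running time. If a round is not the last, then $\lambda_i$ equals one of the ratios above. The corresponding pair has $g^i(p)>0$, so it belongs to $R$, and it is deleted in this round. Hence the number $m$ of rounds is at most $k+1$. The numbers involved have polynomial length (see the end of Appendix A), so the algorithm runs in polynomial time.

**Theorem 2** *For every PCGST instance with $n\ge2$, Algorithm* AVERAGE *returns a forest $F'$, its set $\mathcal Q$ of unconnected pairs, and a feasible dual solution $y$ with*

$$\sum_{e\in F'}c_e+\sum_{p\in\mathcal Q}\pi_p\ \le\ \Big(3-\frac2n\Big)\sum_{S\subset V}y_S\ \le\ \Big(3-\frac2n\Big)\mathrm{OPT}.$$

The proof rests on two observations.

**Lemma 3** *The vector $y$ is a convex combination of $g^1,\dots,g^m$, and it is dual feasible.*

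**Proof:** We have $y=\sum_i\lambda_ig^i$ with $\lambda_i\ge0$, and $\sum_i\lambda_i=1$ because the loop ends with $w=0$. Each $g^i$ is non-negative and satisfies (1), so the same holds for $y$. The choice of $\lambda_m$ gives (2). □

**Lemma 4** *In every round $i$, we have $\operatorname{cost}(F_i)\le\rho\,|g^i|+|y^{i-1}|$.*

**Proof:** The edges of $F_i$ cost at most $\rho|g^i|$ by Lemma 1. A pair $p$ that $F_i$ does not connect was deleted from $R$ in an earlier round. It was tight then and has stayed tight, so $\pi_p=y^{i-1}(p)$. These penalties therefore sum to at most $|y^{i-1}|$. □

**Proof of Theorem 2:** By Lemma 3, $|y|$ is a weighted average of the numbers $|g^i|$. So some round $i$ has $|g^i|\le|y|$. Since also $|y^{i-1}|\le|y|$, Lemma 4 gives

$$\operatorname{cost}(F')\le\operatorname{cost}(F_i)\le(\rho+1)|y|=\Big(3-\frac2n\Big)|y|.$$

The second inequality of the theorem is weak duality. □

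## 6 The factor 2.542 without LP rounding

The proof above uses Lemma 4 for one round. Using it for all rounds gives a better factor for the same output.

**Theorem 5** *For every PCGST instance with $n\ge2$, the output of Algorithm* AVERAGE *satisfies*

$$\operatorname{cost}(F')\le\frac{|y|}{1-e^{-1/\rho}}\le\frac{|y|}{1-e^{-1/2}}\le\frac{\mathrm{OPT}}{1-e^{-1/2}}.$$

**Proof:** Let $B=\operatorname{cost}(F')$. Since $B\le\operatorname{cost}(F_i)$, Lemma 4 gives $|g^i|\ge(B-|y^{i-1}|)/\rho$ for every $i$. Hence

$$B-|y^i|=B-|y^{i-1}|-\lambda_i|g^i|\le\Big(1-\frac{\lambda_i}{\rho}\Big)\big(B-|y^{i-1}|\big).$$

We have $0\le1-\lambda_i/\rho\le e^{-\lambda_i/\rho}$ and $\sum_i\lambda_i=1$. Iterating from $y^0=0$ therefore gives $B-|y|\le e^{-1/\rho}B$, which is the first inequality. The others follow from $\rho<2$ and weak duality. □

The example in [9] showing that the factor three is tight concerns the particular dual solution built there, so it does not conflict with Theorem 5.

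## 7 Discussion and open problems

Hajiaghayi and Jain identify the main obstacle as deciding how to share $y_S$ among the pairs that $S$ separates. In our algorithm this choice does not matter. Each run assigns a moat to an arbitrary pair of $R$ that it separates. A run that overcharges some pair just receives a small weight, and that pair is dropped.

They also ask for a primal-dual algorithm with a factor better than three. Theorem 5 gives one whose guarantee is certified by a solution of their dual LP. By [11], the best factor that can be certified in this way lies between $9/4$ and $1/(1-e^{-1/2})$, and we do not know its value. It would also be interesting to derive the factor two of [2] using only calls to the penalty-free algorithm.

## A Proof of Lemma 1

The procedure and its analysis are those of Goemans and Williamson [6].

**Proof:** Start with $T=\emptyset$ and $g=0$. Call a component $C$ of $(V,T)$ *active* if it separates a pair of $R$, and fix any such pair $p_C$. While there are active components, do the following.

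- Raise $g_{C,p_C}$ for all active $C$ by the largest common amount $\epsilon\ge0$ that preserves (1). This amount is finite, because each pair lies within one component of $G$, so some edge leaves each active component.
- Add to $T$ one tight edge that leaves an active component.

After at most $n-1$ steps, $T$ is a forest of tight edges that connects every pair of $R$. Return $g$ and the union $F$ of the paths in $T$ joining these pairs.

Only the bound on $c(F)$ remains to be shown. Since the edges of $F$ are tight,

$$c(F)=\sum_S g_S\,|F\cap\delta(S)|.$$

A step with $a$ active components adds $\epsilon a$ to $|g|$, and it adds $\epsilon\sum_{C\text{ active}}|F\cap\delta(C)|$ to the sum above. As $a\le n$, we have $2a-2\le\rho a$. So it suffices to show that in each step

$$\sum_{C\text{ active}}|F\cap\delta(C)|\le2a-2.$$

Contract the components present at the start of the step. They are subtrees of the final $T$, so the edges of $F$ between them form a forest. No inactive component $C$ has degree one in this forest. Indeed, an edge of $F\cap\delta(C)$ lies on the path of a pair of $R$, and this path crosses $\delta(C)$ an even number of times because $C$ does not separate the pair.

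Discard the isolated inactive nodes, and let $b$ inactive nodes remain. The degrees sum to at most $2(a+b-1)$, and the inactive nodes account for at least $2b$. This leaves at most $2a-2$ for the active nodes. □

**Size of the numbers.** Each $\epsilon$ is the slack of an edge divided by one or two. Let $M$ be $2^n$ times a common denominator of the input. Then all the numbers $M\pi_p$ and $Mg^i_{S,p}$ are integers of polynomial length. In Algorithm AVERAGE, each round multiplies a common denominator of the weights $\lambda_j\in[0,1]$ by at most one integer of the form $Mg^i(p)$. So all numbers keep polynomial length. Vectors are stored by their non-zero entries, and each $g^i$ has fewer than $2n$ of these.

## B The original algorithm of Hajiaghayi and Jain

Theorem 9 of [9] is worded for their Algorithm A. We check its inequality for that algorithm too. Nothing above depends on this appendix.

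Algorithm A grows a forest of tight edges by raising the totals $y_S$ of its active components equally. It ensures that these are always the totals of some feasible solution of (1) and (2), which we call a *split* [9, Section 5 and Appendix C]. When (2) stops the growth, it marks the pairs that are tight in every split, and it deactivates components whose totals cannot be raised under (2). The only other component that can be inactive is $V$. Once no component is active, it returns the minimal subforest $F'$ connecting the set $R$ of pairs that were never marked.

If a component separates a pair that is not tight in some split, then (2) allows its total to be raised. Hence an inactive component separates only marked pairs, and so no pair of $R$. It follows that the final forest does connect $R$. The count in Appendix A also applies unchanged, and gives $c(F')\le\rho\sum_Sy_S$.

Now take any split of the final totals. Every marked pair is tight in it. Otherwise we could scale this split down, set by set, to the totals at the time of marking, and obtain a split in which the pair was not tight. All unconnected pairs are marked, so their penalties sum to at most $\sum_Sy_S$. Adding the two bounds gives

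$$\operatorname{cost}(F')\le\Big(3-\frac2n\Big)\sum_Sy_S\le\Big(3-\frac2n\Big)\mathrm{OPT}.\qquad\square$$
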